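# The Batch-Size Threshold for Global Convergence of Cubic-regularized Policy Newton

Claude

*Autonomous unpublished manuscript*

## Abstract

The cubic-regularized policy Newton algorithm (CR-PN) of Maniyar, Mondal, Prashanth and Bhatnagar avoids traps in the sense that it finds approximate second-order stationary points. Under a softmax parameterization, however, every nearly deterministic policy is such a point. We ask how fast the number $m_k$ of trajectories in iteration $k$ must grow for CR-PN to avoid these traps as well. The threshold is $k^2\log\log k$. If $m_k/(k^2\log\log k)\to\infty$, then CR-PN converges almost surely to the optimal value in every finite-horizon tabular Markov decision process. Among regular schedules, this condition is also necessary. Above the threshold, and when the optimal policy is unique, the optimality gap is asymptotic to an explicit constant times $k^{-2}$. Finally, a vanishing quadratic term in the cubic model restores global convergence for all batches that grow faster than $\log k$.

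## 1 Introduction

Policy gradient algorithms solve a Markov decision process (MDP) by adjusting the parameters of a policy using sampled trajectories. The objective is non-convex, so a point with a small gradient may be a saddle point. To avoid such traps, Maniyar et al. (2023) proposed CR-PN. It estimates the gradient and the Hessian from two batches of trajectories and takes the cubic-regularized Newton step of Nesterov and Polyak (2006). It finds an $\epsilon$-second-order stationary point ($\epsilon$-SOSP) with $O(\epsilon^{-3.5})$ trajectories.

Tabular softmax policies satisfy the assumptions of that result. For them, both the gradient and the Hessian vanish as the policy becomes deterministic, so even the worst policy is a limit of $\epsilon$-SOSPs. REINFORCE escapes from all suboptimal deterministic policies almost surely, with one trajectory per iteration (Robertson et al., 2025). This suggests a question: *does CR-PN escape from them too, and how large must its batches be?*

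The difficulty is that the cubic step is nonlinear in the gradient estimate $\bar g$. When the Hessian is small, the step has length of order $\|\bar g\|^{1/2}$. Near a deterministic policy, the gradient in iteration $k$ is of order $k^{-2}$, so a batch of size $m_k$ contains about $m_k/k^2$ informative trajectories. With probability $\exp(-\Theta(m_k/k^2))$, their main contributions cancel. The square root then magnifies what is left, which may point in the wrong direction. The accumulated effect is governed by $\sum_k k^{-1}\exp(-\Theta(m_k/k^2))$, and this series produces an iterated logarithm.

The paper makes three contributions.

*(a) A sharp threshold:* If $m_k/(k^2\log\log k)\to\infty$, then CR-PN converges almost surely to the optimal value in every finite-horizon MDP. No gradient dominance, exploratory initial distribution or uniqueness of optimal actions is assumed. Conversely, every regular schedule with $m_k=O(k^2\log\log k)$ fails on some MDP of horizon at most three, from every initial parameter.

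*(b) The exact rate:* Above the threshold, and with a unique optimal policy, the gap is asymptotic to $2\alpha D^{3/2}k^{-2}$. Here $\alpha$ is the regularization parameter, and $D$ is a weighted count of the states that the optimal policy visits. The asymptotic sample complexity of CR-PN is therefore $\epsilon^{-3/2}$, up to iterated logarithms.

*(c) A damped variant:* Adding a vanishing multiple of the identity to the Hessian estimate gives global convergence whenever both batches grow faster than $\log k$.

**Related work.** Variance reduction has lowered the cost of finding an $\epsilon$-SOSP to $\tilde O(\epsilon^{-3})$ (Khorasani et al., 2025; Sun et al., 2025). These results concern stationarity only. The closest global result is that of Masiha et al. (2022). Under gradient dominance with exponent one, they show that stochastic cubic Newton reaches a gap of order $N^{-2}$ in $N$ iterations with batches of order $N^4$. This costs $O(\epsilon^{-5/2})$ samples, or $O(\epsilon^{-2})$ with variance reduction. Their bounds are non-asymptotic, but softmax policies do not satisfy gradient dominance with a uniform constant.

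Global convergence of softmax policy gradient was proved for exact gradients by Agarwal et al. (2021), who use the conservation of the sum of the logits. Mei et al. (2024) and Robertson et al. (2025) treat sampled gradients with any constant step size. We follow their plan of proving exploration first and optimality second. Their updates are unbiased, and most of our work goes into controlling the bias of the cubic step.

Mei et al. (2021b) show that updates which commit to a repeatedly sampled action faster than $1/k$ can fail at a constant batch size, because the optimal action may never be sampled again. Our bandit example for small batches builds on that idea. The failure at the threshold has a different cause, since the optimal trajectory is sampled infinitely often.

Section 2 sets up the problem and Section 3 recalls the algorithm. Section 4 states the threshold and the rate, and Section 5 treats the damped variant. Section 6 contains the proofs and Section 7 concludes.

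## 2 Softmax policy gradient framework

We consider an MDP with horizon $H$, finitely many states, finite action sets $\mathcal A(s)$ and costs $c(s,a)\in[-1,1]$. The stage $h\in\{0,\dots,H-1\}$ is part of the state, so a trajectory $\tau$ visits each state at most once. A discount factor can be absorbed into the costs. Early termination is modelled by single-action states of zero cost. States that no policy can reach are discarded.

The policy is $\pi_\theta(a|s)=e^{\theta(s,a)}/\sum_{a'}e^{\theta(s,a')}$, where $\theta\in\mathbb R^d$. Let $J(\theta)$ be the expected total cost and $J^*=\inf J$. Let $q_\theta(s)$ and $q_\theta(s,a)$ be the probabilities of visiting $s$ and $(s,a)$. Let $V_\theta$ and $Q_\theta$ be the cost-to-go functions, and put $A_\theta=Q_\theta-V_\theta$. With $V^*,Q^*$ their optimal counterparts, put $\Gamma=Q^*-V^*\ge0$. An action is *optimal* if $\Gamma(s,a)=0$. The policy gradient theorem and the performance difference identity give

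$$\frac{\partial J(\theta)}{\partial\theta(s,a)}=q_\theta(s,a)A_\theta(s,a),\qquad J(\theta)-J^*=\sum_{s,a}q_\theta(s,a)\Gamma(s,a).\tag{1}$$

The Hessian of $J$ has a Lipschitz constant $L_{\mathcal H}$ that depends only on $H$ (Maniyar et al., 2023, Proposition 1).

Let $\Psi_h=\sum_{i\ge h}c(s_i,a_i)$, and let $p(\tau;\theta)$ be the probability of $\tau$. CR-PN uses the unbiased estimates

$$g(\theta;\tau)=\sum_h\Psi_h\nabla\log\pi_\theta(a_h|s_h),$$

$$\mathcal H(\theta;\tau)=\operatorname{sym}\Big[g(\theta;\tau)\nabla^\top\log p(\tau;\theta)+\sum_h\Psi_h\nabla^2\log\pi_\theta(a_h|s_h)\Big].$$

We take the symmetric part because only that part enters the cubic model.

Two functions measure the signal and the noise. Draw a deterministic policy $\mathbf a$ by sampling $\mathbf a(s)\sim\pi_\theta(\cdot|s)$ independently for every $s$, and let $J(\mathbf a)$ be its expected cost. Define

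$$W(\theta)=\operatorname{Var}J(\mathbf a),\qquad U(\theta)=\mathbb E\|g(\theta;\tau)\|^2 .$$

Throughout, $C$ denotes a finite positive constant that may change from line to line. It may depend on the MDP and the inputs of the algorithm, but not on the iteration or the current parameter.

**Proposition 1.** *The following hold for every $\theta$.*

*(i) $\|\nabla J\|+\|\nabla^2J\|\le CW$ and $W\le H\sum_{s,a}q_\theta(s,a)A_\theta(s,a)^2\le C\|\nabla J\|$.*

*(ii) If $J$ is not constant, the gradient and Hessian of $\log(W+tU)$ are bounded by $C$, uniformly in $t\ge0$.*

*(iii) $\|g(\theta;\tau)\|\le C$ and $\|\mathcal H(\theta;\tau)\|\le C\|g(\theta;\tau)\|$.*

*(iv) Entry $(s,a)$ of $g(\theta;\tau)$ and row $(s,a)$ of $\mathcal H(\theta;\tau)$ have expected norm at most $Cq_\theta(s,a)$.*

*(v) The vector $g(\theta;\tau)$ and every column of $\mathcal H(\theta;\tau)$ sum to zero over each $\mathcal A(s)$.*

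*Proof.* See Section 6.1. For bandits, the bound $\|\nabla^2J\|\le C\|\nabla J\|$ is due to Mei et al. (2021a). ∎

## 3 The cubic-regularized policy Newton algorithm

> **Algorithm 1 (CR-PN).** *Input:* $\theta_1$, a parameter $\alpha>0$, and positive integers $m_k,b_k$. For $k=1,2,\dots$:
>
> 1. Simulate independent trajectories under $\theta_k$, forming a gradient batch of size $m_k$ and a Hessian batch of size $b_k$.
> 2. Let $\bar g_k$ and $\bar{\mathcal H}_k$ be the averages of $g(\theta_k;\tau)$ and $\mathcal H(\theta_k;\tau)$ over the respective batches.
> 3. Set $\theta_{k+1}=\theta_k+\Delta_k$, where $\Delta_k$ minimizes $\langle\bar g_k,x\rangle+\frac12\langle\bar{\mathcal H}_kx,x\rangle+\frac\alpha6\|x\|^3$.

The batches may overlap in any way fixed in advance, so they may be nested or disjoint. Ties between minimizers are broken by any fixed measurable rule.

Let $B$ be symmetric, let $\Delta$ minimize $f(x)=\langle g,x\rangle+\frac12\langle Bx,x\rangle+\frac\alpha6\|x\|^3$, and put $r=\|\Delta\|$. Nesterov and Polyak (2006) show that

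$$g+B\Delta+\tfrac\alpha2r\Delta=0,\qquad B+\tfrac\alpha2rI\succeq0,\qquad f(\Delta)\le-\tfrac\alpha{12}r^3.\tag{2}$$

For $B=0$ the minimizer is $-\psi(g)$, where

$$\psi(g)=\sqrt{2/\alpha}\;g/\|g\|^{1/2},\qquad\psi(0)=0 .$$

**Lemma 1.** *Let $\Delta'$ be a minimizer for another pair $(g',B')$, and put $r'=\|\Delta'\|$. Then*

*(i) $\|\Delta+\psi(g)\|\le4\|B\|/\alpha$;*

*(ii) $\|\psi(g)-\psi(g')\|\le C\min\{\|g-g'\|^{1/2},\ \|g-g'\|/\|g\|^{1/2}\}$;*

*(iii) $(r-r')^2\le\frac4\alpha\|g-g'\|+\frac2\alpha\|B-B'\|\max\{r,r'\}$.*

*Proof.* See Appendix A. ∎

## 4 Main results

**Assumption 1.** $\alpha\ge L_{\mathcal H}$ and $\inf_kb_k/\sqrt{m_k}>0$.

Both conditions reflect the tuning of Maniyar et al. (2023), who take $\alpha=3L_{\mathcal H}$, $m_k\asymp\epsilon^{-2}$ and $b_k\asymp\epsilon^{-1}$.

**Theorem 1 (Global convergence).** *Suppose that Assumption 1 holds and*

$$\frac{m_k}{k^2\log\log k}\to\infty.\tag{3}$$

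*Then, for every MDP and every $\theta_1$, almost surely $\pi_{\theta_k}(a|s)\to0$ for every state $s$ and every suboptimal action $a$. In particular, $J(\theta_k)\to J^*$.*

*Proof.* See Section 6.2. ∎

**Theorem 2 (Traps).** *Fix $\alpha>0$. The following hold for every initial parameter and every sequence $b_k$.*

*(a) Suppose $m_k\le10^{-4}k^2/\alpha$ for all large $k$. On the two-armed bandit with costs $-1/2$ and $-1$, CR-PN converges to the worse arm with positive probability.*

*(b) For all $M_0,M_1\in(0,\infty)$ there is an MDP of horizon three with the following property. If $M_0k^2\le m_k\le M_1k^2\log\log k$ for all large $k$, then with positive probability $J(\theta_k)\to J^*+1$ while the optimal trajectory is sampled infinitely often.*

*Proof.* See Section 6.3. ∎

**Definition 1.** A schedule is *regular* if $m_k/k^2$ and $m_k/(k^2\log\log k)$ have limits in $[0,\infty]$. It is *trap-free* if $J(\theta_k)\to J^*$ almost surely for every MDP of horizon $H$ and every $\theta_1$.

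Products of powers of $k$ and of its iterated logarithms are regular. A regular schedule that violates (3) falls under one of the two parts of Theorem 2. This gives the threshold.

**Corollary 1.** *Let $H\ge3$ and let Assumption 1 hold. A regular schedule is trap-free if and only if it satisfies (3).*

**Theorem 3 (Exact rate).** *In the setting of Theorem 1, let $\mathcal S^*$ be the set of states that some fixed optimal deterministic policy visits with positive probability. Suppose that every state in $\mathcal S^*$ has a unique optimal action. Then, almost surely,*

$$k^2\big(J(\theta_k)-J^*\big)\to2\alpha D^{3/2},\qquad D=\sum_{s\in\mathcal S^*}\Big(1-\frac1{|\mathcal A(s)|}\Big).$$

*Proof.* See Section 6.4. ∎

**Remark 1.** For a run of $N$ iterations, Maniyar et al. (2023) take $m_k\asymp N^{4/3}$. The corresponding anytime schedule $m_k\asymp k^{4/3}$ is not trap-free. This is consistent with their guarantee, since the gradient and the Hessian tend to zero in both traps.

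**Remark 2.** Let $D>0$, and take $m_k\asymp k^2(\log\log k)^2$ and $b_k\asymp\sqrt{m_k}$. By Theorem 3, almost surely as $\epsilon\to0$, the gap stays below $\epsilon$ after

$$O\big(\alpha^{3/2}D^{9/4}\epsilon^{-3/2}(\log\log\tfrac1\epsilon)^2\big)$$

trajectories. By Corollary 1 and Theorem 3, every regular trap-free schedule satisfying Assumption 1 needs more than any constant multiple of $\epsilon^{-3/2}\log\log(1/\epsilon)$. The exponent $3/2$ is smaller than the exponents $5/2$ and $2$ of Masiha et al. (2022). It is not an improvement over first-order methods: in bandits, suitably tuned softmax policy gradient has polylogarithmic regret (Lattimore, 2026).

**Remark 3.** The limit in Theorem 3 depends neither on $\theta_1$ nor on the sizes of the gaps $\Gamma(s,a)$. The time needed to approach it does, and we give no bound on that time. Softmax policy gradient can have exponentially long plateaus even with exact gradients (Li et al., 2021).

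## 5 Damped cubic-regularized policy Newton

By (2), CR-PN multiplies $\bar g_k+\bar{\mathcal H}_k\Delta_k$ by the step size $2/(\alpha\|\Delta_k\|)$. When $\|\Delta_k\|$ is of order $m_k^{-1/2}$ or smaller, one trajectory can change this step size substantially. The resulting correlation creates the traps, and a Levenberg–Marquardt term removes it.

> **Algorithm 2 (Damped CR-PN).** Run Algorithm 1 with $\bar{\mathcal H}_k+\mu_kI$ in place of $\bar{\mathcal H}_k$ in step 3, where $\mu_k>0$ is deterministic.

**Theorem 4 (Global convergence with small batches).** *Suppose that $\alpha\ge L_{\mathcal H}$ and*

$$\frac{\min\{m_k,b_k\}}{\log k}\to\infty,\qquad\mu_k\to0,\qquad m_k\mu_k^2\to\infty,\qquad b_k\mu_k\to\infty .$$

*Then the conclusion of Theorem 1 holds for Algorithm 2.*

*Proof.* See Section 6.2. ∎

Given the first condition, the choice $\mu_k=\min\{m_k,b_k\}^{-1/4}$ satisfies the other three. We do not claim the rate of Theorem 3 for this variant.

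## 6 Convergence proofs

We write $\mathbb E_k$ and $\mathbb P_k$ for conditioning on the history before the trajectories of iteration $k$ are drawn. We abbreviate $J_k=J(\theta_k)$, $W_k=W(\theta_k)$, and so on, and put $r_k=\|\Delta_k\|$. For Algorithm 1, set $\mu_k=0$.

Lemma 1(i) and Proposition 1(iii) give $r_k\le C$ and

$$\mathbb E_k\|\bar g_k-\nabla J_k\|^2\le U_k/m_k,\qquad\mathbb E_k\|\bar{\mathcal H}_k-\nabla^2J_k\|^2\le CU_k/b_k.\tag{4}$$

By (2) and Proposition 1(v), the sum $\sum_a\theta_k(s,a)$ is constant in $k$ for every $s$.

If $J$ is constant, then every action is optimal by (1), and Theorems 1, 3 and 4 are trivial. We exclude this case from Section 6.2 onwards. Lemmas 6–8 are in Appendix B.

### 6.1 Proof of Proposition 1

(i) Let $p(\mathbf a)=\prod_s\pi_\theta(\mathbf a(s)|s)$, and let $\mathbf a'$ be an independent copy of $\mathbf a$. No state is visited twice, so $J(\theta)=\sum_{\mathbf a}p(\mathbf a)J(\mathbf a)$. The first two derivatives of $p(\mathbf a)$ are bounded by $Cp(\mathbf a)$ and sum to zero over $\mathbf a$. Since $J(\mathbf a)$ takes finitely many values,

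$$\|\nabla J\|+\|\nabla^2J\|\le C\,\mathbb E|J(\mathbf a)-J(\mathbf a')|\le C\,\mathbb E(J(\mathbf a)-J(\mathbf a'))^2\le CW .$$

The performance difference identity gives $J(\mathbf a)-J(\theta)=\sum_sq_{\mathbf a}(s)A_\theta(s,\mathbf a(s))$, where $\sum_sq_{\mathbf a}(s)=H$. By Cauchy–Schwarz, its square is at most $H\sum_sq_{\mathbf a}(s)A_\theta(s,\mathbf a(s))^2$. The variable $q_{\mathbf a}(s)$ is independent of $\mathbf a(s)$ and has mean $q_\theta(s)$. Taking expectations bounds $W$. The last inequality follows from (1) and $|A_\theta|\le2H$.

(ii) The score of action $a$ is $e_a-\pi_\theta(\cdot|s)$, placed in the block of $s$. Hence

$$W=\tfrac12\sum_{\mathbf a,\mathbf a'}p(\mathbf a)p(\mathbf a')(J(\mathbf a)-J(\mathbf a'))^2,\qquad U=\mathbb E\sum_h\Psi_h^2\|e_{a_h}-\pi_\theta(\cdot|s_h)\|^2 .$$

Write $1-\pi_\theta(a|s)$ as the sum of the other action probabilities. Both functions then become polynomials in the action probabilities with non-negative coefficients. The first two derivatives of each monomial are bounded by $C$ times that monomial. The same therefore holds for $W+tU$, which proves (ii).

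(iii)–(v) The matrix $\nabla^2\log\pi_\theta(a|s)$ is minus the covariance of $e_{a'}$ for $a'\sim\pi_\theta(\cdot|s)$. Its norm is at most $\mathbb E\|e_{a'}-e_a\|^2=2(1-\pi_\theta(a|s))$, which is at most twice the norm of the score. Different stages use different blocks, so (iii) follows. The entry and the row in (iv) are bounded by $C\big(\mathbf 1\{(s,a)\in\tau\}+\mathbf 1\{s\in\tau\}\pi_\theta(a|s)\big)$, which has mean $2Cq_\theta(s,a)$. Finally, scores and their derivatives sum to zero over each block. ∎

### 6.2 Proof of Theorems 1 and 4

We show that, on average and up to summable errors, the algorithm takes a gradient step with a small *relative* error in every coordinate. An absolute error bound would not suffice, because the coordinates needed to leave a trap can be much smaller than the others.

**Lemma 2.** *Under the conditions of Theorem 1 or Theorem 4, $\mathbb E_kr_k\to0$ almost surely. Under those of Theorem 1, also $\sum_k\mathbb E_kr_k^3<\infty$ almost surely.*

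*Proof.* Let $\varepsilon_k=\|\bar g_k-\nabla J_k\|^{3/2}+\|\bar{\mathcal H}_k-\nabla^2J_k\|^3$. Since $\alpha\ge L_{\mathcal H}$ and $\mu_k\ge0$, Taylor's theorem, (2) and Young's inequality give

$$J_{k+1}-J_k\le-\tfrac\alpha{24}r_k^3+C\varepsilon_k.\tag{5}$$

By Hoeffding's inequality, $\mathbb E\varepsilon_k\le C(m_k^{-3/4}+b_k^{-3/2})$. This is summable under the conditions of Theorem 1, so summing (5) proves the second claim.

Under either set of conditions, Hoeffding's inequality and the Borel–Cantelli lemma give $\varepsilon_k\to0$. By (2), $\|\bar g_k\|\le Cr_k$, so Proposition 1(i) gives $W_k^3\le C(r_k^3+\varepsilon_k)$. Thus

$$J_{k+1}-J_k\le-W_k^3/C+o(1).\tag{6}$$

Suppose $J_k$ does not converge. Choose an interval $[t_1,t_2]$, with $t_1<t_2$, that lies strictly between its lower and upper limits and contains none of the values $J(\mathbf a)$. The variance $W$ is bounded away from zero when $J\in[t_1,t_2]$. For large $k$, the increment in (6) is therefore less than $t_2-t_1$, and it is negative when $J_k\in[t_1,t_2]$. Once $J_k\le t_2$ at a late time, it stays so, which is a contradiction.

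Hence $J_k$ converges, and (6) gives $W_k\to0$. Lemma 1(i), Proposition 1(i) and (4) now give $\mathbb E_kr_k\to0$. ∎

The next lemma says that the signal and the noise cannot both decay too quickly.

**Lemma 3.** *Under the conditions of Theorem 1, $\zeta:=\inf_k(k^2W_k+k^{3/2}U_k)>0$ almost surely.*

*Proof.* Let $w_k=\log(k^2W_k+k^{3/2}U_k)$. By Proposition 1(ii) and $\frac32\log(1+1/k)\ge1/k$,

$$w_{k+1}-w_k\ge t_k:=1/k+\langle v_k,\Delta_k\rangle-Cr_k^2,$$

where $v_k$ is determined by $k$ and $\theta_k$, and $\|v_k\|\le C$. In particular, $t_k\ge-C_0$ for a constant $C_0$.

Let $\epsilon\in(0,1)$ and suppose $w_k\le\log\epsilon$. Then $W_k\le\epsilon k^{-2}$ and $U_k\le k^{-3/2}$. Since $m_k\ge k^2/C$ and $b_k\ge k/C$, (4) gives

$$\mathbb E_k\|\bar g_k\|\le Ck^{-7/4},\qquad\mathbb E_k\|\bar{\mathcal H}_k\|^2\le Ck^{-5/2}.$$

Lemma 1(i) then gives $\mathbb E_kr_k^2\le Ck^{-7/4}$. By Lemma 8, $\|\mathbb E_k\psi(\bar g_k-\nabla J_k)\|\le Cm_k^{-1/2}$. Combining this with Lemma 1(i) and (ii),

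$$\|\mathbb E_k\Delta_k\|\le C\big(W_k^{1/2}+m_k^{-1/2}+k^{-5/4}\big)\le(C\sqrt\epsilon+o(1))/k .$$

Fix $\epsilon$ small. Then $\mathbb E_kt_k\ge0$ and $\mathbb E_kt_k^2\le Ck^{-7/4}$ whenever $k$ is large and $w_k\le\log\epsilon$.

Put $X_k=(\log\epsilon-C_0-w_k)_+^2$. If $w_k>\log\epsilon$, then $X_{k+1}=0$. Otherwise, $X_{k+1}\le X_k-2X_k^{1/2}t_k+t_k^2$. In both cases $\mathbb E_kX_{k+1}\le X_k+Ck^{-7/4}$ for large $k$. By Lemma 6, $X_k$ is almost surely bounded. ∎

The factor $\log\log k$ is needed only in the next lemma. For large $k$, put $\rho_k=(\log\log k/m_k)^{1/2}$. By (3), $\rho_k=o(1/k)$.

**Lemma 4.** *Under the conditions of Theorem 1, $\sum_k\rho_k\mathbb P_k(r_k<\rho_k)<\infty$ almost surely.*

*Proof.* It suffices to show that, almost surely, $\mathbb P_k(r_k<\rho_k)\le(\log k)^{-2}$ for all large $k$.

By (4), $\|\bar{\mathcal H}_k\|\le CW_k+k^{-3/8}U_k^{1/2}$ outside an event of conditional probability at most $Ck^{-1/4}$. Outside that event, $r_k<\rho_k$ and (2) imply

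$$\|\bar g_k\|\le t:=C\rho_k\big(W_k+k^{-3/8}U_k^{1/2}+\rho_k\big).$$

*Case 1: $U_k\le k^{1/2}W_k$.* Lemma 3 gives $W_k\ge\zeta/(2k^2)$. Hence $\rho_k=o(W_k^{1/2})$ and $t=o(W_k)$. By Proposition 1(i), some coordinate $(s,a)$ has $q_kA_k^2\ge W_k/C$. For large $k$, this coordinate of $\nabla J_k$ has modulus $q_k|A_k|\ge2t$. Its single-trajectory estimate is bounded and has variance at most $Cq_k$, by Proposition 1(iii) and (iv). Bernstein's inequality gives

$$\mathbb P_k(\|\bar g_k\|\le t)\le2\exp(-m_kq_kA_k^2/C)\le2\exp\big(-\zeta m_k/(Ck^2)\big).$$

By (3), this is eventually at most $(\log k)^{-3}$.

*Case 2: $U_k>k^{1/2}W_k$.* Now $U_k\ge\zeta/(2k^{3/2})$. The total variance of $g(\theta_k;\tau)$ is $U_k-\|\nabla J_k\|^2\ge U_k-CW_k\ge U_k/2$ for large $k$. Apply (14) from Appendix B to a coordinate of largest variance:

$$\mathbb P_k(\|\bar g_k\|\le t)\le\frac{C(m_kt+1)}{\sqrt{m_kU_k}}\le C\log\log k\,\Big(\frac{W_k}{\sqrt{U_k}}+k^{-3/8}+\frac1{\sqrt{m_kU_k}}\Big)=o(k^{-1/5}).\qquad∎$$

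**Lemma 5.** *Under the conditions of Theorem 1 or Theorem 4, there are $\eta_k>0$ and $\beta_k\ge0$, determined by $k$ and $\theta_k$, such that almost surely $\eta_k\to\infty$, $\sum_k\beta_k<\infty$, and for every $(s,a)$,*

$$\mathbb E_ke^{\pm\Delta_k(s,a)}=1\mp\eta_kq_k(s,a)\big(A_k(s,a)+o(1)\big)+O(\beta_k).\tag{7}$$

*Proof.* Put $\sigma_k=\mu_k+\frac\alpha2r_k$. By (2), $\sigma_k\Delta_k=-(\bar g_k+\bar{\mathcal H}_k\Delta_k)$. Let $\nu_k=\frac\alpha2\rho_k$ for Theorem 1 and $\nu_k=\mu_k$ for Theorem 4. In both cases,

$$\nu_k\to0,\qquad m_k\nu_k^2\to\infty,\qquad b_k\nu_k\to\infty .$$

Define

$$\hat\eta=1/\max\{\sigma_k,\nu_k\},\qquad\eta_k=\mathbb E_k\hat\eta,\qquad\beta_k=\nu_k\mathbb P_k(\sigma_k<\nu_k).$$

Lemma 2 and Jensen's inequality give $\eta_k\to\infty$. The $\beta_k$ are summable by Lemma 4 in the first case, and they vanish in the second. Moreover,

$$\Delta_k=-\hat\eta\,\bar g_k-\hat\eta\,\bar{\mathcal H}_k\Delta_k+(1-\hat\eta\sigma_k)\Delta_k .$$

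The last term has expected norm at most $2\beta_k/\alpha$. Since $\hat\eta r_k\le2/\alpha$, entry $(s,a)$ of the middle term has expected modulus at most $Cq_k(s,a)$, by Proposition 1(iv).

For the first term, take a trajectory $\tau$ of the gradient batch and replace it by an independent copy, in both batches if it is shared. Mark the resulting quantities with primes, and let $\Lambda=\max\{\sigma_k,\sigma_k',\nu_k\}$. Lemma 1(iii) gives $(\sigma_k-\sigma_k')^2\le C/m_k+C\Lambda/b_k$. Therefore

$$\frac{(\sigma_k-\sigma_k')^2}{\Lambda^2}\le\frac C{m_k\nu_k^2}+\frac C{b_k\nu_k}\to0,$$

and $\hat\eta=(1+o(1))\hat\eta'$ uniformly over all outcomes. The variable $\hat\eta'$ is conditionally independent of $\tau$ and has mean $\eta_k$. By (1) and Proposition 1(iv),

$$\mathbb E_k\big[\hat\eta\,g(\theta_k;\tau)(s,a)\big]=\eta_kq_k(s,a)\big(A_k(s,a)+o(1)\big).$$

Averaging over the batch and using $\eta_k\to\infty$, we obtain

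$$\mathbb E_k\Delta_k(s,a)=-\eta_kq_k(s,a)\big(A_k(s,a)+o(1)\big)+O(\beta_k).$$

Finally,

$$\Delta_k(s,a)^2\le\tfrac2\alpha\sigma_k|\Delta_k(s,a)|=\tfrac2\alpha\big|(\bar g_k+\bar{\mathcal H}_k\Delta_k)(s,a)\big| .$$

So $\mathbb E_k\Delta_k(s,a)^2\le Cq_k(s,a)=o(\eta_kq_k(s,a))$. The steps are bounded, and (7) follows by Taylor's theorem. ∎

**Proof of Theorems 1 and 4.** For a fixed state $s$, put

$$Z_k=\sum_ae^{\theta_k(s,a)},\qquad h_k=\eta_kq_k(s)/Z_k,\qquad y_k(a)=e^{-\theta_k(s,a)} .$$

Then $h_k=\eta_kq_k(s,a)y_k(a)$ for every $a$, and (7) gives

$$\mathbb E_ky_{k+1}(a)=(1+O(\beta_k))\,y_k(a)+h_k\big(A_k(s,a)+o(1)\big).\tag{8}$$

*Step 1: exploration.* We show by forward induction on the stage that, almost surely, $\sum_kh_k=\infty$ and $\sum_k\eta_kq_k(s,a)=\infty$ for every $a$.

We know that $\sum_k\eta_kq_k(s)=\infty$. At stage zero this holds because $q_k(s)$ is a positive constant. At later stages it follows from the induction hypothesis for a pair that leads to $s$.

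On the event $\sum_kh_k<\infty$, (8) and Lemma 6 show that each $y_k(a)$ is bounded. The logits at $s$ are then bounded below. Their sum is constant, so they are also bounded above. Thus $Z_k$ is bounded, which forces $\sum_kh_k=\infty$. The event is therefore null.

On the event $\sum_k\eta_kq_k(s,a)<\infty$, (7) and Lemma 6 show that $y_k(a)$ is bounded. Then $h_k=\eta_kq_k(s,a)y_k(a)$ is summable, so this event is null too.

*Step 2: optimality.* We use backward induction on the stage, so we may assume $Q_k(s,\cdot)\to Q^*(s,\cdot)$. Let $\mathcal B$ be the set of suboptimal actions at $s$, and assume that it is non-empty. Let $a^*$ be optimal and $\Gamma_0=\min_{a\in\mathcal B}\Gamma(s,a)$. Then

$$A_k(s,a^*)\le o(1),\qquad A_k(s,a)\ge A_k(s,a^*)+\Gamma_0-o(1)\quad(a\in\mathcal B).$$

Put $R_k=\sum_{a\in\mathcal B}e^{\theta_k(s,a)}$. By (7),

$$\mathbb E_kR_{k+1}=(1+O(\beta_k))R_k-h_k\sum_{a\in\mathcal B}e^{2\theta_k(s,a)}\big(A_k(s,a)+o(1)\big).\tag{9}$$

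Let $C_0$ bound the step length. For a positive integer $L$, define $X_k=y_k(a^*)+(L-1/R_k)_+$. Whenever $1/R_k\le Le^{-C_0}$, we have $1/R_{k+1}\le L$ for every outcome. At such times, (8), (9) and the concavity of $R\mapsto-1/R$ give

$$\mathbb E_kX_{k+1}\le(1+C\beta_k)X_k+CL\beta_k+h_k\Big[A_k(s,a^*)-\sum_{a\in\mathcal B}w_aA_k(s,a)+o(1)\Big],$$

where $w_a=e^{2\theta_k(s,a)}/R_k^2$. The sum $w=\sum_{a\in\mathcal B}w_a$ lies in $[1/|\mathcal B|,1]$. For large $k$, the bracket is thus at most

$$(1-w)A_k(s,a^*)-w\Gamma_0+o(1)\le-\frac{\Gamma_0}{2|\mathcal B|}.$$

On the event $\sup_k1/R_k\le Le^{-C_0}$, Lemma 6 gives $\sum_kh_k<\infty$, contrary to Step 1. As $L$ is arbitrary, $\liminf R_k=0$ almost surely.

The sum of the logits is constant, so $Z_k\ge1/C$ and $\pi_k(\mathcal B|s)\le CR_k$. Hence there is a constant $\epsilon_0>0$ such that, for large $k$, $R_k\le\epsilon_0$ implies $A_k(s,a)\ge\Gamma_0/2$ for all $a\in\mathcal B$. By (9), for large $k$,

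$$\mathbb E_k\min\{R_{k+1},\epsilon_0\}\le\min\{R_k,\epsilon_0\}+C\beta_k .$$

By Lemma 6, $\min\{R_k,\epsilon_0\}$ converges, and its limit must be zero. Therefore $\pi_k(\mathcal B|s)\to0$ and $V_k(s)\to V^*(s)$. This completes the induction. ∎

### 6.3 Proof of Theorem 2

In both examples, every decision state has two actions. We describe the policy by logit differences and often omit the index $k$. Let $\bar G$ be the gradient estimate with respect to these differences, and put $\kappa=2^{5/4}\alpha^{-1/2}$. By Lemma 1(i), one iteration changes the vector of differences by

$$-\kappa\,\bar G/\|\bar G\|^{1/2}+O(\|\bar{\mathcal H}_k\|).\tag{10}$$

We call the first term the *main step*. In both examples, $u$ denotes the probability of a designated action at the initial state, $x=\log(u/(1-u))$, and $\mathbb E_k\|g(\theta_k;\tau)\|\le Cu$. Proposition 1(iii) then gives

$$\mathbb E_k\|\bar{\mathcal H}_k\|\le Cu,\qquad\mathbb E_kr_k^2\le Cu.\tag{11}$$

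We apply Lemma 7 in regions where $u=O(k^{-2})$. There, (11) verifies its second-moment condition and shows that the Hessian changes each drift by only $O(k^{-2})$.

**Proof of (a).** Let $u$ be the probability of the better arm, let $N$ count its occurrences in the gradient batch, and put $\lambda=mu$. If $N=0$, then $\bar G=u/2$. In general, $\bar G\ge-N/m$, so the main step is at most $\kappa N/\sqrt m$. If $\lambda\le1/100$, its mean is at most

$$-\kappa\sqrt u\,\big((1-\lambda)/\sqrt2-\sqrt\lambda\big)\le-\kappa\sqrt u/2 .$$

Let $w_k=x_k+2\log k-\log(64/\kappa^2)$. If $k$ is large and $0\le w_k\le1$, then $32/\kappa^2\le k^2u\le64e/\kappa^2$. The hypothesis on $m_k$ gives $\lambda\le1/100$. The drift of $w_k$ is then at most $(2-2\sqrt2)/k+O(k^{-2})<0$.

It remains to reach $w_k\le0$ at an arbitrarily late time. Suppose all trajectories choose the worse arm, which has positive probability over any finite period. By (2), $\langle\bar g_k,\Delta_k\rangle\le0$ and $r_k\ge\|\bar g_k\|/C$. So $x$ decreases by at least $u/C$ in each iteration, and $u\to0$. By (10), $u^{-1/2}$ then increases by $\kappa/\sqrt8+o(1)$ per iteration. Thus $k^2u_k\to8/\kappa^2$, and $w_k<0$ for large $k$. Lemma 7 shows that $u_k\to0$ with positive probability. ∎

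**Proof of (b).** *The MDP.* At the initial state, the action *stop* ends the episode at no cost. The action *enter* costs $1$ and leads to a second state. There, both actions cost $-1$ and lead to a single-action state of cost $\xi\in\{-1,1\}$. The action *good* gives $\xi=-1$. The action *gamble* gives $\xi=1$ with probability $(1+\delta)/2$. We will choose $\delta\in(0,1/2)$ small, depending only on $\alpha$, $M_0$ and $M_1$.

Let $u$ and $v$ be the probabilities of *enter* and *good*, with logit differences $x$ and $z$. Then $J=u((1-v)\delta-v)$ and $J^*=-1$. In the gradient batch, let $N_*$ count the good actions, and let $N_\pm$ count the gambles with $\xi=\pm1$. Entering trajectories have $\Psi_0=\xi$ and $\Psi_1=\xi-1$. Hence $m\bar G=(X,Z)$, where

$$X=(1-u)(N_+-N_--N_*),\qquad Z=2vN_--2(1-v)N_* .$$

The main step is $-\kappa m^{-1/2}(X,Z)/(X^2+Z^2)^{1/4}$.

*The trapping region.* Put $\Lambda=\delta^{-7/4}$, with $\delta$ small enough that $\Lambda\ge e\kappa^{-2}$. Define

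$$w^{(1)}=x+2\log k-\log\Lambda,\qquad w^{(2)}=-x-2\log k-2\log\kappa,$$

$$w^{(3)}=z+\log\log k,\qquad w^{(4)}=-z-\tfrac12\log k .$$

Suppose that $k$ is large and all four are at most $1$. With $\lambda=mu$, we have

$$u\le\frac{3\Lambda}{k^2},\qquad v\le\frac3{\log k},\qquad\frac{M_0}{3\kappa^2}\le\lambda\le3\Lambda M_1\log\log k.\tag{12}$$

We check that each $w^{(i)}$ has non-positive drift when $w^{(i)}\ge0$.

*Drift of $w^{(1)}$.* Let $S$ be the value of $N_+-N_-$ after each good action is replaced by an independent gamble. Then $S$ is a sum of $m$ independent variables, each equal to $\pm1$ with probability $u(1\pm\delta)/2$ and to $0$ otherwise. By (12),

$$\mathbb E_k\|(X,Z)-(S,0)\|\le C\lambda(u+v)=o(1).$$

By Lemma 1(ii), the main step in $x$ has mean $-\kappa m^{-1/2}(\phi+o(1))$, where $\phi=\mathbb E_k[\operatorname{sgn}(S)|S|^{1/2}]$.

For $j\ge1$, let $p_j=\mathbb P_k(S=j)-\mathbb P_k(S=-j)$. The ratio of these two probabilities is $((1+\delta)/(1-\delta))^j$ for $j\le m$, so $p_j\ge0$. Moreover,

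$$\sum_jj^{1/2}p_j=\phi,\qquad\sum_jjp_j=\delta\lambda,\qquad\sum_jj^2p_j\le\lambda+\delta^2\lambda^2 .$$

Hölder's inequality gives $(\delta\lambda)^3\le\phi^2(\lambda+\delta^2\lambda^2)$. If $w^{(1)}\ge0$, then $\lambda\ge\Lambda m/(2k^2)$. For small $\delta$, this yields

$$\phi^2\ge\tfrac12\min\{\delta^3\lambda^2,\delta\lambda\}\ge\frac m{8k^2}\min\{M_0\delta^{-1/2},\delta^{-3/4}\}\ge\frac{9m}{\kappa^2k^2}.$$

The drift of $w^{(1)}$ is therefore at most $(2-3+o(1))/k<0$.

*Drifts of $w^{(2)}$ and $w^{(4)}$.* If $w^{(2)}\ge0$, the main step in $x$ has expected modulus at most $\kappa(\mathbb E_k|X|/m)^{1/2}\le\kappa\sqrt u\le1/k$. The main step in $z$ has expected modulus at most $2\kappa\sqrt{uv}=o(1/k)$. In both cases, the term in $\log k$ makes the drift negative.

*Drift of $w^{(3)}$.* Let $j=\lceil\lambda/2\rceil$, and consider the cancellation event $\mathcal E=\{N_*=0,\ N_+=N_-=j\}$. By (12), the quantities $j^2/m$, $ju$ and $jv$ tend to zero. The multinomial formula and Stirling's formula give

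$$\mathbb P_k(\mathcal E)=(1+o(1))(1-\delta^2)^j\Big(e^{-\lambda/2}\frac{(\lambda/2)^j}{j!}\Big)^2\ge\frac{e^{-\delta^2\lambda}}{Cj}.$$

Choose $\delta$ so that $3M_1\delta^{1/4}\le1/8$. Then $\delta^2\lambda\le\frac18\log\log k$, so $\mathbb P_k(\mathcal E)\ge(\log k)^{-1/4}$ for large $k$.

On $\mathcal E$ we have $X=0$ and $Z\ge v$, so the main step in $z$ is at most $-\kappa\sqrt{v/m}$. On every outcome it is at most $\kappa\sqrt{2N_*/m}\le2\kappa N_*/\sqrt m$. If $w^{(3)}\ge0$, then $v\ge1/(2\log k)$, and the mean of this step is at most

$$\frac\kappa{\sqrt m}\Big(2\lambda v-\frac{\sqrt v}{(\log k)^{1/4}}\Big)\le-\frac{\kappa}{2k\sqrt{M_1\log\log k}\,(\log k)^{3/4}} .$$

This outweighs the Hessian term and the increment of $\log\log k$, which is at most $1/(k\log k)$.

*Reaching the region.* We prescribe finitely many outcomes, each of positive probability. Trajectories that stop contribute zero to both estimates. If all of them stop, the parameter does not move, so we may begin at any large $k$.

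For $n\le m/2$, let exactly $n$ members of the gradient batch enter, and let all other trajectories stop. Choose these members outside the Hessian batch if possible. Then either $\bar{\mathcal H}_k=0$ or $b_k>m-n\ge m/2$. In both cases, $\|\bar{\mathcal H}_k\|\le Cn/m$.

First take $n=2$ and $N_+=N_-=1$ in every iteration. By (10), $x$ changes by $O(k^{-2})$ and so converges. The change in $z$ is $-\kappa\sqrt{2v/m}+O(k^{-2})$. Since $\sum_km_k^{-1/2}=\infty$, we have $z\to-\infty$. Add to $z$ the tail sum of the $O(k^{-2})$ errors, which tends to zero. The increments of $e^{-z/2}$ are then of exact order $m_k^{-1/2}$, so

$$\frac{\log k}{C\sqrt{\log\log k}}\le e^{-z/2}\le C\log k .$$

Thus $w^{(3)}$ and $w^{(4)}$ tend to $-\infty$.

From a large time $k_1$ onwards, take $N_+=n=\lceil mk^{-3/2}\rceil$ instead. Now $x$ decreases by steps of exact order $k^{-3/4}$, while $z$ changes by $O(k^{-3/2})$ per step. Before time $2k_1$, the quantity $x+2\log k$ enters $[-2\log\kappa,\log\Lambda]$, an interval of length at least one. At that moment, all four $w^{(i)}$ are non-positive.

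By Lemma 7, with positive probability they remain at most $1$ forever. On that event $u_k\to0$, so $J_k\to0=J^*+1$. Also, $w^{(4)}\le1$ and (12) give $\mathbb P_k(N_*\ge1)\ge k^{-1/2}/C$. By the conditional Borel–Cantelli lemma, the optimal trajectory is sampled infinitely often, almost surely on that event. ∎

### 6.4 Proof of Theorem 3

Let $a^*$ be the optimal policy and $q^*$ its visit probabilities. Index vectors by the pairs $(s,a)$ with $s\in\mathcal S^*$ and $a\ne a^*(s)$. Define

$$x_k(s,a)=q^*(s)\Gamma(s,a)\,e^{\theta_k(s,a)-\theta_k(s,a^*(s))},\qquad X_k=\sum_{s,a}x_k(s,a).$$

Let $B$ be block diagonal, with one block $I+\mathbf 1\mathbf 1^\top$ for each state.

*Local expansion.* By Theorem 1, $X_k\to0$. A trajectory deviates from $a^*$ with probability $O(X_k)$. Hence $q_k(s)=q^*(s)+O(X_k)$ and $U_k=O(X_k)$. Theorem 1 also shows that $\sum_a\pi_k(a|s)(\Gamma(s,a)+|A_k(s,a)|)\to0$ at every state. The states outside $\mathcal S^*$ therefore contribute $o(X_k)$ to both expressions in (1).

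At a state in $\mathcal S^*$, the gradient has entries $(1+o(1))x_k(s,a)$ for $a\ne a^*(s)$, and its entry at $a^*(s)$ is minus their sum. Thus

$$J_k-J^*=(1+o(1))X_k,\qquad\|\nabla J_k\|^2=(1+o(1))\,x_k^\top Bx_k .$$

In particular, $W_k\asymp X_k$, and Lemma 3 gives $\inf_kk^2X_k>0$.

*Removing the noise.* Put $\xi_k=\Delta_k+\psi(\nabla J_k)$. By Lemma 1(i), Lemma 1(ii) and (4), for large $k$,

$$\mathbb E_k\|\xi_k\|^2\le C\big(1/m_k+X_k^2+X_k/b_k\big)=o(X_k).$$

It follows that $\mathbb E_kr_k^2\ge X_k/C$ for large $k$, and Lemma 2 gives $\sum_kX_k^{3/2}<\infty$. Since $X_k/b_k\le X_k^2+Ck^{-2}$, we obtain $\sum_k\mathbb E_k\|\xi_k\|^2<\infty$. So the martingale $\sum_k(\xi_k-\mathbb E_k\xi_k)$ converges almost surely.

From now on we argue along a fixed sample path. Redefine $x_k$ and $X_k$ using the parameter $\theta_k+\sum_{j\ge k}(\xi_j-\mathbb E_j\xi_j)$. This changes each entry by a factor $1+o(1)$. The new parameter has increments $-\psi(\nabla J_k)+o(X_k^{1/2})$. Put

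$$p_k=x_k/X_k,\qquad\gamma_k=\sqrt{2X_k/\alpha}\,(p_k^\top Bp_k)^{-1/4}.$$

Then $\gamma_k\to0$, and for every index $i$,

$$\log\frac{x_{k+1}(i)}{x_k(i)}=-\gamma_k\big((Bp_k)_i+o(1)\big),\qquad\log\frac{X_{k+1}}{X_k}=-\gamma_k\big(p_k^\top Bp_k+o(1)\big).\tag{13}$$

Since $X_k\to0$, we have $\sum_k\gamma_k=\infty$.

*Identifying the limit.* Let $p^\circ(s,a)=1/(D|\mathcal A(s)|)$. This is a probability vector, and $Bp^\circ=\mathbf 1/D$. We use the usual Lyapunov function for replicator dynamics, $\mathcal L_k=\sum_ip^\circ(i)\log(p^\circ(i)/p_k(i))$. By (13),

$$\mathcal L_{k+1}-\mathcal L_k=-\gamma_k\big((p_k-p^\circ)^\top B(p_k-p^\circ)+o(1)\big).$$

Fix $\epsilon>0$. Since $B\succeq I$, the quadratic form is bounded away from zero when $\mathcal L_k\ge\epsilon$. As $\sum_k\gamma_k=\infty$, the sequence $\mathcal L_k$ falls below $\epsilon$ at arbitrarily late times. As $\gamma_k\to0$, it eventually stays below $2\epsilon$. Hence $p_k\to p^\circ$ and $p_k^\top Bp_k\to1/D$. Now (13) gives

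$$X_{k+1}^{-1/2}-X_k^{-1/2}\to(2\alpha)^{-1/2}D^{-3/4},$$

and therefore $k^2X_k\to2\alpha D^{3/2}$. ∎

## 7 Conclusions

For tabular softmax policies and regular schedules, CR-PN avoids all traps exactly when its gradient batches grow faster than $k^2\log\log k$. Above this threshold, and with a unique optimal policy, its gap is asymptotic to $2\alpha D^{3/2}k^{-2}$. The obstruction is the dependence of the implicit step size on individual trajectories, and a vanishing damping term removes it. All of these results are asymptotic and use exact solutions of the cubic subproblem. They do not cover approximate subproblem solvers, or schedules that oscillate across the threshold.

## References

- A. Agarwal, S. Kakade, J. Lee and G. Mahajan (2021). On the theory of policy gradient methods: optimality, approximation, and distribution shift. *JMLR* 22.
- Y. Carmon and J. Duchi (2019). Gradient descent finds the cubic-regularized nonconvex Newton step. *SIAM J. Optim.* 29.
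- S. Khorasani, S. Salehkaleybar, N. Kiyavash, N. He and M. Grossglauser (2025). Efficiently escaping saddle points for policy optimization. *UAI*. arXiv:2311.08914.
- T. Lattimore (2026). A Lyapunov analysis of softmax policy gradient for stochastic bandits. arXiv:2603.26547.
- G. Li, Y. Wei, Y. Chi and Y. Chen (2021). Softmax policy gradient methods can take exponential time to converge. arXiv:2102.11270.
- M. P. Maniyar, A. Mondal, Prashanth L. A. and S. Bhatnagar (2023). A cubic-regularized policy Newton algorithm for reinforcement learning. arXiv:2304.10951.
- S. Masiha, S. Salehkaleybar, N. He, N. Kiyavash and P. Thiran (2022). Stochastic second-order methods improve best-known sample complexity of SGD for gradient-dominated functions. *NeurIPS*. arXiv:2205.12856.
- J. Mei, Y. Gao, B. Dai, C. Szepesvári and D. Schuurmans (2021a). Leveraging non-uniformity in first-order non-convex optimization. *ICML*.
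- J. Mei, B. Dai, C. Xiao, C. Szepesvári and D. Schuurmans (2021b). Understanding the effect of stochasticity in policy optimization. *NeurIPS*. arXiv:2110.15572.
- J. Mei, B. Dai, A. Agarwal, S. Vaswani, A. Raj, C. Szepesvári and D. Schuurmans (2024). Small steps no more: global convergence of stochastic gradient bandits for arbitrary learning rates. *NeurIPS*. arXiv:2502.07141.
- Y. Nesterov and B. Polyak (2006). Cubic regularization of Newton method and its global performance. *Math. Program.* 108.
- H. Robbins and D. Siegmund (1971). A convergence theorem for non negative almost supermartingales and some applications. In *Optimizing Methods in Statistics*.
- S. Robertson, T. Chu, B. Dai, D. Schuurmans, C. Szepesvári and J. Mei (2025). REINFORCE converges to optimal policies with any learning rate. *NeurIPS*.
- C. Sun, Z. Zhang and S. Yang (2025). A variance-reduced cubic-regularized Newton for policy optimization. arXiv:2507.10120.

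## Appendix A: Proof of Lemma 1

For all vectors $x$ and $y$,

$$\big\langle\|x\|x-\|y\|y,\;x-y\big\rangle=\tfrac12(\|x\|+\|y\|)\big(\|x-y\|^2+(\|x\|-\|y\|)^2\big).$$

Hence $(\|x\|+\|y\|)\|x-y\|\le2\big\|\|x\|x-\|y\|y\big\|$.

For (i), take $x=\Delta$ and $y=-\psi(g)$. By (2), $\|x\|x-\|y\|y=-2B\Delta/\alpha$.

For (ii), take $x=\psi(g)$ and $y=\psi(g')$, so that $\|x\|x-\|y\|y=2(g-g')/\alpha$. Then bound $\|x\|+\|y\|$ below by $\|x-y\|$ or by $\|x\|$.

For (iii), we use a decomposition that appears in Carmon and Duchi (2019). By (2), the quadratic $\langle g,x\rangle+\frac12\langle(B+\frac\alpha2rI)x,x\rangle$ is minimized at $\Delta$. Therefore

$$f(\Delta')-f(\Delta)\ge\tfrac\alpha6(r'^3-r^3)-\tfrac\alpha4r(r'^2-r^2)=\tfrac\alpha{12}(r'-r)^2(2r'+r).$$

Adding the same inequality for the other model gives

$$\tfrac\alpha4(r-r')^2(r+r')\le\|g-g'\|(r+r')+\tfrac12\|B-B'\|(r^2+r'^2),$$

which implies (iii). ∎

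## Appendix B: Probabilistic tools

Let $S$ be a sum of independent real variables, each within distance $K$ of its mean. The Berry–Esseen theorem implies, with an absolute constant $C$,

$$\mathbb P(|S|\le t)\le C(t+K)/\sqrt{\operatorname{Var}S}.\tag{14}$$

**Lemma 6 (Robbins and Siegmund, 1971).** *Let $X_k,\beta_k,\chi_k,h_k$ be non-negative adapted variables. Consider the event that $\sum_k(\beta_k+\chi_k)<\infty$ and*

$$\mathbb E_kX_{k+1}\le(1+\beta_k)X_k+\chi_k-h_k$$

*for all large $k$. Almost surely on this event, $X_k$ has a finite limit and $\sum_kh_k<\infty$.*

The original statement assumes the inequality for all $k$. The form above follows by adding to $\chi_k$ the amount by which the inequality fails.

**Lemma 7 (Confinement).** *Let $w^{(1)},\dots,w^{(n)}$ be adapted real processes. Suppose that whenever $k\ge k_0\ge2$ and $\max_iw^{(i)}_k\le1$, each increment $w^{(i)}_{k+1}-w^{(i)}_k$ has conditional second moment at most $Ck^{-2}$, and has non-positive conditional mean if $w^{(i)}_k\ge0$. If $\max_iw^{(i)}_{k_0}\le0$, then*

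$$\mathbb P_{k_0}\big(w^{(i)}_k\le1\text{ for all }i\text{ and all }k\ge k_0\big)\ge1-nC/(k_0-1).$$

*Proof.* Stop $X_k=\sum_i(w^{(i)}_k)_+^2$ when some process first exceeds $1$. Since $(w+t)_+^2\le w_+^2+2w_+t+t^2$, the stopped process has mean at most $nC\sum_{k\ge k_0}k^{-2}$ at all times. It exceeds $1$ once stopped, so Markov's inequality gives the claim. ∎

The last lemma says that the square root of centered noise has bounded mean, however large the variance is.

**Lemma 8.** *Let $Y_1,\dots,Y_m$ be independent, identically distributed, centered vectors in $\mathbb R^d$ with $\|Y_i\|\le1$. Let $F(x)=x/\|x\|^{1/2}$, with $F(0)=0$. Then $\|\mathbb EF(\sum_iY_i)\|\le C$, where $C$ depends only on $d$.*

*Proof.* Put $S=\sum_iY_i$ and $\Sigma^2=m\mathbb E\|Y_1\|^2$. If $\Sigma\le2$, use $\mathbb E\|F(S)\|\le\Sigma^{1/2}$. Otherwise $m>4$, and we put $\varrho=\Sigma^{2/3}\ge1$.

Let $T$ be a sum of at least $m-1$ of the $Y_i$, with arbitrary fixed signs. Applying (14) to a coordinate of largest variance gives $\mathbb P(\|T\|\le t)\le C(t+1)/\Sigma$. Integrating,

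$$\mathbb E(\varrho+\|T\|)^{-p}\le C\varrho^{1-p}/\Sigma\qquad\text{for }p\in\{3/2,\,5/2\}.\tag{15}$$

The smooth odd function $F_\varrho(x)=x(\varrho^2+\|x\|^2)^{-1/4}$ satisfies

$$\|F(x)-F_\varrho(x)\|\le C\varrho^2(\varrho+\|x\|)^{-3/2},\qquad\|\nabla^3F_\varrho(x)\|\le C(\varrho+\|x\|)^{-5/2}.$$

By (15), $\mathbb E\|F(S)-F_\varrho(S)\|\le C\varrho^{3/2}/\Sigma=C$.

We now use Lindeberg's method, replacing $Y_i$ by $-Y_i$ one index at a time. Let $T$ be the sum of the other terms. The first two moments of $Y_i$ and $-Y_i$ agree. Also, $\varrho+\|T+tY_i\|\ge(\varrho+\|T\|)/2$ for $|t|\le1$. By Taylor's theorem and (15), each replacement changes the expectation of $F_\varrho$ by at most $C\,\mathbb E\|Y_1\|^2\varrho^{-3/2}/\Sigma$.

After $m$ replacements, $S$ has become $-S$. Since $F_\varrho$ is odd,

$$2\|\mathbb EF_\varrho(S)\|\le C\Sigma\varrho^{-3/2}=C.\qquad∎$$
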